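\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[textheight=22cm,textwidth=15cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\boldsymbol{1}}
\allowdisplaybreaks

\begin{document}

\title{\textbf{\Large Non-zero atoms in the limiting spectrum of $XX^T$ matrices with small independent entries}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $S=XX^T$, where $X$ is a real $p\times n$ matrix with independent entries and $p/n\to y\in(0,1]$. When the law of an entry may depend on $n$ and on its position, many different limiting spectral distributions (LSD) occur. We prove a lower bound on how spread out they are. Suppose that the entries are uniformly small in probability, are asymptotically centred, and satisfy a tightness condition. No moments are assumed, and the general model of Bose and Sen is included. Then every subsequential LSD $\mu$ satisfies
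\[
\mu\big([t,(1+\delta)t]\big)\le \frac1e-cy+C\,\frac{\delta^2}{y}\qquad (t>0,\ \delta\ge0),
\]
with absolute constants $c,C>0$. Examples show that for $\delta\le\sqrt y$ this is optimal apart from the values of $c$ and $C$. In particular no non-zero atom has mass $1/e$ or more, and $1/e$ is approached as $y\to0$.

We also show that the bound does not extend to patterned matrices: a sparse rectangular Toeplitz matrix can have a limiting expected spectral distribution with a non-zero atom of mass greater than $1/e$.
\end{abstract}

\section{Introduction}\label{sec:intro}

For a real symmetric $p\times p$ random matrix $M$, let $\mu_M$ be the measure that puts mass $1/p$ at each eigenvalue. This is the \textit{empirical spectral distribution} (ESD) of $M$, and its mean $\E\mu_M$ is the \textit{expected empirical spectral distribution} (EESD). In this article a \textit{limiting spectral distribution} (LSD) is a weak limit of the EESD, possibly along a subsequence.

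Let $X$ be a real $p\times n$ matrix with independent entries $x_{ij}=x_{ij,n}$, let $p/n\to y\in(0,\infty)$, and put $S=XX^T$. Bose and Sen \cite{BS} proved a limit theorem for $S$ in which the even truncated moments of $x_{ij}$, multiplied by $n$, follow profiles $g_{2k}(i/p,j/n)$. There is one profile for every $k$, so the family of limits is very large. It is natural to ask how far this can go. Could a suitable choice of profiles, or a theorem with weaker moment hypotheses, produce any prescribed law? In particular, can independent small entries make $S$ close to a multiple of the identity?

We show that they cannot, and we find the size of the obstruction. Our results are stated in Section \ref{sec:main}. They relate to earlier work as follows.

\vskip5pt
\noindent (a) For i.i.d. centred entries with finite variance, the LSD of the scaled matrix is the Mar\v{c}enko-Pastur law \cite{MP}. Other limits arise from heavy tails \cite{BDG}, exploding moments \cite{BGCD,Noiry} and variance profiles \cite{AltEK}. For Wigner matrices see \cite{Jung,BSSS}. In sparse models the LSD has many atoms, because finite trees occur with positive density \cite{BG}. For sparse random graphs the atom at zero was computed by Bordenave, Lelarge and Salez \cite{BLS}, and every totally real algebraic integer is an atom \cite{Salez1}.

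The closest results on the mass of non-zero atoms are those of Bordenave, Sen and Vir\'ag \cite{BSV} and of Salez \cite{Salez2}. The former bound atoms through the geometry of the limiting graph. The latter gives an exact formula on unimodular trees, in terms of the random support of the eigenspace. We know of no earlier sharp bound that is uniform over the laws of the entries. Theorems \ref{thm:upper} and \ref{thm:lower} give one, for short intervals as well as for atoms.

The constant $1/e$ is familiar from scalar anti-concentration. Fox, Kwan and Sauermann \cite{FKS} showed that a linear form in independent sparse Bernoulli variables takes a given non-zero value with probability at most $1/e+o(1)$. We apply a Poisson form of this fact to the resolvent recursion on trees \cite{BL}. That alone is not enough, since many tiny terms can add up to an almost deterministic drift, and then the scalar bound fails. The main step is to show that a row with such a drift uses up about $\delta^{-2}$ columns, where $\delta$ is the relative width of the interval.

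\vskip5pt
\noindent (b) The second theorem of \cite{BS} concerns $S_A=AA^T$, where $A$ is a Toeplitz, Hankel, circulant or reverse circulant matrix built from an independent sequence. Its hypotheses parallel those for $X$. Theorem \ref{thm:toeplitz} shows that the $1/e$ bound can fail for these matrices.

\section{Main results}\label{sec:main}

We work with null arrays, as in the classical limit theory for sums.

\vskip5pt
\noindent\textbf{Assumption N.} For every $n$ the entries $x_{ij}$, $1\le i\le p$, $1\le j\le n$, are real and independent, and the following hold as $n\to\infty$.
\begin{enumerate}
\item[(i)] (Smallness) $\max_{i,j}\Prob(|x_{ij}|>\epsilon)\to0$ for every $\epsilon>0$.
\item[(ii)] (Tightness)
\[
\sup_n\frac1n\sum_{i,j}\E\min(x_{ij}^2,1)<\infty,\qquad
\lim_{M\to\infty}\limsup_{n\to\infty}\frac1n\sum_{i,j}\Prob(|x_{ij}|>M)=0 .
\]
\item[(iii)] (Centring) $\frac1n\sum_{i,j}\big(\E[x_{ij}\one_{\{|x_{ij}|\le1\}}]\big)^2\to0$.
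\end{enumerate}

Under Assumption N, with $p/n\to y\in(0,\infty)$, the sequence $\E\mu_S$ is tight (Lemma \ref{lem:approx}). Let $\mathcal L_y$ be the set of all LSDs of $S$ obtained from such arrays. It contains every limit in Theorem 2.1 of \cite{BS}; see Section \ref{sec:existing}. For $\delta\ge0$ define
\[
Q(y,\delta)=\sup\big\{\mu\big([t,(1+\delta)t]\big):\ \mu\in\mathcal L_y,\ t>0\big\}.
\]
Thus $Q(y,0)$ is the supremum of the masses of non-zero atoms. Since $XX^T$ and $X^TX$ have the same non-zero eigenvalues, $Q(y,\delta)=y^{-1}Q(1/y,\delta)$. So it is enough to treat $y\le1$.

\begin{theorem}\label{thm:upper}
There are absolute constants $c,C>0$ such that for all $0<y\le1$ and $\delta\ge0$,
\begin{equation}\label{eq:upper}
Q(y,\delta)\le\frac1e-cy+C\,\frac{\delta^2}{y}.
\end{equation}
\end{theorem}

\begin{remark}
Replacing one row of $X$ changes the number of eigenvalues of $S$ in an interval by at most two. By the bounded differences inequality and the Borel-Cantelli lemma, $\mu_S(I)-\E\mu_S(I)\to0$ a.s. for every fixed interval $I$. Hence, under Assumption N and for fixed $t$ and $\delta$, the right side of \eqref{eq:upper} also bounds $\limsup_n\mu_S([t,(1+\delta)t])$ a.s. The ESD need not converge for this.
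\end{remark}

The next theorem shows that each of the three terms in \eqref{eq:upper} is of the right size.

\begin{theorem}\label{thm:lower}
Let $0<y\le1$.
\begin{enumerate}
\item[(a)] For every probability measure $\rho$ on $(0,\infty)$ there is $\mu\in\mathcal L_y$ with $\mu\ge\dfrac{\rho}{e(1+y)}$.
\item[(b)] For $0\le\delta\le\sqrt y$,
\[
Q(y,\delta)\ge\frac1e-y+\frac{\delta^2}{120\,y}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Together the two theorems give
\[
\frac1{e(1+y)}\le Q(y,0)\le\frac1e-cy\qquad(0<y\le1).
\]
So every law on $(0,\infty)$ is a component of some LSD with weight $1/(e(1+y))$, and a point mass is never a component with weight $1/e$. They also identify the scale of the obstruction: if $y\to0$ and $\delta=\delta(y)$, then $Q(y,\delta)\to1/e$ if and only if $\delta=o(\sqrt y)$. We do not determine $Q(y,0)$ exactly for fixed $y$, and we have not tried to optimise $c$ and $C$.
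\end{remark}

\begin{remark}
Neither (i) nor (iii) can be omitted from Assumption N. Let $p\le n$. A matrix with independent random signs on the diagonal and zeros elsewhere violates only (i). The first $p$ rows of a deterministic orthogonal matrix with entries $O(n^{-1/2})$, such as the discrete cosine transform, violate only (iii). In both cases $S$ is the identity.
\end{remark}

We now turn to patterned matrices.

\begin{theorem}\label{thm:toeplitz}
Let $n=2p$ and let $T=((x_{i-j}))$ be the $p\times n$ asymmetric Toeplitz matrix in which $x_l$, $-p\le l\le0$, are i.i.d. $\mathrm{Ber}(1/p)$ and all other $x_l$ are zero. Then the EESD of $S_T=TT^T$ is tight, and every LSD $\mu_T$ satisfies
\[
\mu_T(\{1\})\ge\frac{25}{24e}.
\]
Consequently $\mu_T\notin\mathcal L_y$ for every $y\in(0,\infty)$.
\end{theorem}

The entries of $T$ satisfy (i)--(iii), and they are independent within each row and within each column. Only their joint independence fails.

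\section{Details for the $S$ matrix}

We first replace the matrix by a random tree and collect the tools we need. Then we check Assumption N for the known models, and finally we prove Theorems \ref{thm:upper} and \ref{thm:lower}.

\subsection{Preliminaries}

\noindent\textbf{Poisson trees.} Fix $p$ and $n$. Let $\Lambda=(\Lambda_{ij})$ be a $p\times n$ array of finite measures on $(0,\infty)$ with bounded supports. We build a random rooted tree whose vertices have one of $p$ \textit{row types} $i$ or one of $n$ \textit{column types} $j$. A vertex of type $i$ has, independently for each $j$, one child of type $j$ for each point $\xi$ of a Poisson process with intensity $\Lambda_{ij}$. A vertex of type $j$ has children of type $i$ by the same rule, with the same $\Lambda_{ij}$. Different vertices reproduce independently. We call $\xi$ the \textit{weight} of the child.

Let $H$ be the symmetric operator whose entry between a child and its parent is $\sqrt\xi$, with all other entries zero. It is a.s. essentially self-adjoint on finitely supported vectors (Lemma \ref{lem:tree}). Let $\sigma$ be its spectral measure at the root. Since a tree is bipartite, $\sigma$ is symmetric. The \textit{tree law} $\mu_\Lambda$ is the image of $\E\sigma$ under $s\mapsto s^2$, when the type of the root is uniform among the $p$ row types.

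\begin{lemma}\label{lem:approx}
Under Assumption N, with $p/n\to y\in(0,\infty)$, the sequence $\E\mu_S$ is tight. Every $\mu\in\mathcal L_y$ is a weak limit of tree laws whose ratios $p/n$ tend to $y$.
\end{lemma}

The proof is a truncation followed by a comparison of moments. It is given in Section \ref{sec:appendix}.

\vskip5pt
\noindent\textbf{The recursion.} Fix $0<\eta<1$ and $z=1+\mathrm i\eta$, and put $G=\int(s-z)^{-1}\sigma(ds)$. For a child $v$ of the root, let $\xi_v$ be its weight and let $G_v$ be the same quantity for the subtree rooted at $v$. The Schur complement formula gives the usual recursion (see \cite{BL})
\begin{equation}\label{eq:rec}
G=-\frac1{z+W},\qquad W=\sum_v\xi_vG_v .
\end{equation}
Taking imaginary parts,
\begin{equation}\label{eq:im}
\frac{\im G}{|G|^2}=\eta+\sum_v\alpha_v,\qquad\text{where }\alpha_v=\xi_v\im G_v>0 .
\end{equation}
In particular $\eta|G|^2\le\im G\le1/\eta$, and the same holds for each $G_v$. We write $G^{(v)}$ for the value of \eqref{eq:rec} when the child $v$ is left out.

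Let $G_i$ and $G_j$ denote independent variables with the law of $G$ for a root of type $i$ and of type $j$ respectively. For a root of type $i$, the numbers $\xi_vG_v$ form a Poisson process in the upper half-plane. Its intensity $\nu_i$ is finite and is given by
\begin{equation}\label{eq:nu}
\int f\,d\nu_i=\sum_j\int\E f(\xi G_j)\,\Lambda_{ij}(d\xi).
\end{equation}

\vskip5pt
\noindent\textbf{Reversibility.} Let $\E_i$, $\E_j$ and $\Prob_i$ indicate the type of the root. The Mecke formula \cite[Chapter 4]{LP} gives, for measurable $f\ge0$,
\begin{equation}\label{eq:mecke}
\begin{split}
\E_i\sum_{v\text{ of type }j}f(\xi_v,G_v,G^{(v)})
&=\int\E f(\xi,G_j,G_i)\,\Lambda_{ij}(d\xi)\\
&=\E_j\sum_{v\text{ of type }i}f(\xi_v,G^{(v)},G_v).
\end{split}
\end{equation}
The sums are over children of the root. This identity lets us count the same edges from the row side and from the column side.

We also use the classical bound on the concentration function of an infinitely divisible law; see \cite[Chapter III]{Petrov}.

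\begin{lemma}\label{lem:conc}
There is an absolute constant $C_0$ with the following property. If $V$ is the sum of the points of a Poisson process on $\mathbb R$ with finite intensity $\nu$, then for every $r>0$,
\[
\sup_x\Prob(x\le V\le x+r)\le C_0\Big(\int\min(1,v^2/r^2)\,\nu(dv)\Big)^{-1/2}.
\]
\end{lemma}

\subsection{Relation to existing results on the $S$ matrix}\label{sec:existing}

\subsubsection{Entries with moment profiles}
The limit in Theorem 2.1 of \cite{BS} is the LSD of $ZZ^T$, where $Z=((z_{ij}))$ is a truncation of $X$. Their Assumption A, with its odd moment condition read in absolute value, gives $\max\E z_{ij}^2=O(1/n)$ and $\max|\E z_{ij}|=o(n^{-1/2})$. Chebyshev's inequality then gives (i) and (ii) for $Z$. Condition (iii) follows from
\[
\big|\E[z_{ij}\one_{\{|z_{ij}|\le1\}}]\big|\le|\E z_{ij}|+\E z_{ij}^2 .
\]
So all these limits lie in $\mathcal L_y$. They include the limits for sparse Bernoulli entries, exploding moments and continuous variance profiles that are discussed in \cite{BS}.

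\subsubsection{Heavy-tailed entries}
Let $x_{ij}=u_{ij}/a_n$, where the $u_{ij}$ are i.i.d. with a regularly varying tail of index $\alpha\in(0,2)$ and $n\Prob(|u_{11}|>a_n)\to1$. Conditions (i) and (ii) follow from regular variation and Karamata's theorem. Choose $\beta\le1$ with $\alpha/2<\beta<\alpha$. Then $\E[|x_{11}|\one_{\{|x_{11}|\le1\}}]\le a_n^{-\beta}\E|u_{11}|^\beta=o(n^{-1/2})$, which gives (iii). Thus Theorem \ref{thm:upper} covers the covariance matrices of \cite{BDG}.

\subsubsection{Wigner matrices}
Let $\mu'$ be a limit in Theorem 2.1 of \cite{BSSS}. It is symmetric, and by Remark 2.2 of \cite{BS} its image under $s\mapsto s^2$ lies in $\mathcal L_1$. Hence $\mu'(\{s\})<1/(2e)$ for every $s\ne0$.

\subsection{Proofs for the $S$ matrix}

We start with the scalar inequality that produces $1/e$. It is a quantitative Poisson version of the linear inequality in \cite{FKS}, and rests on the chain argument of Littlewood-Offord theory.

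\begin{lemma}\label{lem:LO}
Let $0<\kappa\le1$. Let $V$ be the sum of the points of a Poisson process on $\mathbb R$ whose intensity $\nu$ is finite and satisfies $\int_{(0,\kappa]}v\,\nu(dv)\le1/8$. For $0<r\le\kappa/2$, let $V_r$ be the sum of the points in $(0,2r]$. Then
\[
\Prob(V_r\ge1/2)\le e^{-1/(8r)}\qquad\text{and}\qquad\Prob(|V-1|\le r)\le e^{-1}+e^{-1/(8r)} .
\]
\end{lemma}

\begin{proof}
Put $\theta=1/(2r)$. On $(0,2r]$ we have $e^{\theta v}-1\le2\theta v$, so $\E e^{\theta V_r}\le e^{\theta/4}$. Markov's inequality gives the first bound.

Now condition on the points in $(-\infty,2r]$, and let $U$ be their sum. Suppose $V_r<1/2$. Then $U<1-r$. We may write $V=U+v_1+\dots+v_N$, where the $v_l$ are i.i.d. with values in $(2r,\infty)$ and $N$ is an independent Poisson variable. The sums $U+v_1+\dots+v_k$ increase by more than $2r$ at each step. So at most one of them lies in $[1-r,1+r]$, and it is not the one with $k=0$. Given the whole sequence $(v_l)$, the probability that $|V-1|\le r$ is therefore at most
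\[
\max_{k\ge1}\Prob(N=k)\le\max_{k\ge1}\frac{k^ke^{-k}}{k!}=\frac1e .\qedhere
\]
\end{proof}

From now on $\Lambda$ and $\eta$ are fixed. Let $I_\eta=((1-\eta)^2,(1+\eta)^2)$. Write $z+W=a+\mathrm ib$, so that $b\ge\eta$, and set
\[
\phi=\min(1,4\eta\im G)=\min\Big(1,\frac{4\eta b}{a^2+b^2}\Big),\qquad m_i=\E_i\phi .
\]
We have $\sigma((1-\eta,1+\eta))\le2\eta\im G$, and $\sigma$ is a symmetric probability measure. Hence
\begin{equation}\label{eq:mass}
\mu_\Lambda(I_\eta)\le\frac1p\sum_{i=1}^pm_i .
\end{equation}
Call the row type $i$ \textit{active} if $m_i\ge1/4$.

\begin{lemma}\label{lem:active}
There is an absolute constant $K\ge1$ such that every active $i$ satisfies
\begin{gather}
\Prob_i(|z+W|\le32\eta)\ge1/8,\label{eq:hit}\\
\int\min\Big(1,\frac{(\re w)^2}{\eta^2}\Big)\nu_i(dw)+\int\min\Big(1,\frac{\im w}{\eta}\Big)\nu_i(dw)\le K.\label{eq:K}
\end{gather}
\end{lemma}

\begin{proof}
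If $|z+W|>32\eta$ then $\phi\le1/8$. This gives \eqref{eq:hit}. So $\re W$ lies in a fixed interval of length $64\eta$ with probability at least $1/8$. By Lemma \ref{lem:conc}, the first integral is at most $64^2(8C_0)^2$. Also
\[
\frac18\le\Prob_i(\im W\le32\eta)\le e^{32}\,\E_ie^{-\im W/\eta}\le\exp\Big(32-\frac12\int\min\Big(1,\frac{\im w}\eta\Big)\nu_i(dw)\Big),
\]
which bounds the second integral.
\end{proof}

Let $B=\{w:|\re w|\le\eta,\ 0<\im w\le\eta\}$. For active $i$, \eqref{eq:K} gives
\begin{equation}\label{eq:box}
\nu_i(B^c)\le K,\qquad\int_B\big(|w|^2+\eta\im w\big)\,\nu_i(dw)\le2K\eta^2 .
\end{equation}
We split the active types into \textit{drift rows} and \textit{jump rows}:
\[
\mathcal D=\Big\{i\text{ active}:\int_B|w|\,d\nu_i>\frac1{16}\Big\},\qquad
\mathcal J=\Big\{i\text{ active}:\int_B|w|\,d\nu_i\le\frac1{16}\Big\}.
\]
A drift row may have $m_i$ close to $1$. The next lemma shows that there are few such rows. Its use of \eqref{eq:im} is in the spirit of the $L^2$ bounds for the quadratic vector equation in \cite{AEK}.

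\begin{lemma}\label{lem:drift}
$|\mathcal D|\le2^{14}K\eta^2n$.
\end{lemma}

\begin{proof}
Put
\[
\chi(w)=\frac{|w|^2}{|w|^2+\eta\im w}\le\min\Big(1,\frac{|w|^2}{\eta\im w}\Big).
\]
Consider a root of column type $j$ and a child $v$. Apply \eqref{eq:im} to $G^{(v)}$ and use $\eta\im G_v\le1$. This gives
\[
\eta\im G_v\cdot\chi(\xi_vG^{(v)})\le\min\Big(1,\frac{\alpha_v}{\eta+\sum_{v'\ne v}\alpha_{v'}}\Big)\le\frac{2\alpha_v}{\eta+\sum_{v'}\alpha_{v'}} .
\]
The sum of the left side over all children is thus at most $2$. Take expectations, apply \eqref{eq:mecke}, and sum over $j$. By \eqref{eq:nu},
\begin{equation}\label{eq:budget}
\sum_{i=1}^p\E[\eta\im G_i]\int\chi\,d\nu_i\le2n .
\end{equation}
If $i\in\mathcal D$, then $\E[\eta\im G_i]\ge m_i/4\ge1/16$. Moreover, by the Cauchy-Schwarz inequality and \eqref{eq:box},
\[
\frac1{256}\le\Big(\int_B|w|\,d\nu_i\Big)^2\le2K\eta^2\int\chi\,d\nu_i .
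\]
So each $i\in\mathcal D$ contributes at least $(2^{13}K\eta^2)^{-1}$ to the left side of \eqref{eq:budget}.
\end{proof}

We turn to the jump rows. Fix $\kappa=1/(16K)$. For $i\in\mathcal J$, \eqref{eq:box} gives
\begin{equation}\label{eq:small}
\int_{\{0<-\re w\le\kappa\}}|\re w|\,\nu_i(dw)\le\int_B|w|\,d\nu_i+\kappa\,\nu_i(B^c)\le\frac18 .
\end{equation}
So Lemma \ref{lem:LO} applies to $V=-\re W=1-a$. Define
\[
k_i=\nu_i(\{w:\im w>20\eta\}).
\]

\begin{lemma}\label{lem:jump}
There is an absolute constant $K_1$ such that for every $i\in\mathcal J$,
\[
m_i\le\frac1e+K_1\eta^2-\frac{k_i}{12K}.
\]
\end{lemma}

\begin{proof}
Let $F$ be the event that no point $\xi_vG_v$ has imaginary part greater than $20\eta$. Then $\Prob_i(F)=e^{-k_i}$, and outside $F$ we have $\phi\le4\eta/b\le1/5$.

Given $F$, the points form a Poisson process whose intensity is $\nu_i$ restricted to $\{\im w\le20\eta\}$. Write $\E'$ and $\Prob'$ for this conditional law. Since $4\eta b/a^2\le\eta^2/a^4+4b^2$,
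\[
\phi\le\min(1,\eta^2/a^4)+4b^2 .
\]
By \eqref{eq:K}, under $\Prob'$ the variable $\im W$ has mean at most $20K\eta$ and variance at most $400K\eta^2$. So $\E'b^2$ is at most an absolute constant times $\eta^2$. Next,
\[
\E'\min(1,\eta^2/a^4)=\int_{\sqrt\eta}^\infty\Prob'(|a|\le r)\,\frac{4\eta^2}{r^5}\,dr,\qquad\text{and}\qquad\int_{\sqrt\eta}^\infty\frac{4\eta^2}{r^5}\,dr=1 .
\]
The restricted intensity still satisfies \eqref{eq:small}. Hence Lemma \ref{lem:LO} gives
\[
\E'\min(1,\eta^2/a^4)\le\frac1e+4\eta^2\Big(\int_0^{\kappa/2}e^{-1/(8r)}\frac{dr}{r^5}+\int_{\kappa/2}^\infty\frac{dr}{r^5}\Big).
\]
The bracket is a finite absolute constant. Thus $\E'\phi\le1/e+K_1\eta^2$ for an absolute $K_1$, and
\[
m_i\le\frac1e+K_1\eta^2-\Big(\frac1e-\frac15\Big)(1-e^{-k_i}).
\]
Finally $1/e-1/5>1/6$. Also $k_i\le K$ by \eqref{eq:box}, so $1-e^{-k_i}\ge k_i/(1+k_i)\ge k_i/(2K)$.
\end{proof}

The last lemma yields the term $-cy$. Different jump rows must sometimes meet the same column, and this forces the $k_i$ to be large on average. Put $\eta_0=\kappa/150$.

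\begin{lemma}\label{lem:collide}
If $\eta\le\eta_0$, then $\sum_{i\in\mathcal J}k_i\ge2^{-15}|\mathcal J|^2/n$.
\end{lemma}

\begin{proof}
For $\xi>0$ and $g,h$ in the upper half-plane, call $(\xi,g,h)$ \textit{resonant} if
\[
|\xi g|>\kappa\qquad\text{and}\qquad|\xi g-1/h|\le32\eta .
\]
For each column type $j$ define a measure on $(0,\infty)$ by
\[
\theta_j(d\xi)=\sum_{i\in\mathcal J}\Prob\big((\xi,G_j,G_i)\text{ is resonant}\big)\,\Lambda_{ij}(d\xi),
\]
and let $|\theta_j|$ be its total mass.

\vskip5pt
\noindent\textbf{Step 1:} (The row side) Let the root have type $i\in\mathcal J$. For each child, $z+W=\xi_vG_v-1/G^{(v)}$. So $(\xi_v,G_v,G^{(v)})$ is resonant exactly when $|\xi_vG_v|>\kappa$ and $|z+W|\le32\eta$.

Suppose $|z+W|\le32\eta$. Then $V=-\re W\ge1/2$. If in addition no child has $|\xi_vG_v|>\kappa$, then $V_{\kappa/2}\ge1/2$. By \eqref{eq:hit} and Lemma \ref{lem:LO}, a resonant child therefore exists with probability at least $1/8-e^{-1/(4\kappa)}\ge1/8-e^{-4}\ge1/16$. Now \eqref{eq:mecke} gives
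\begin{equation}\label{eq:rowside}
\sum_j|\theta_j|\ge|\mathcal J|/16 .
\end{equation}

\vskip5pt
\noindent\textbf{Step 2:} (The column side) Let the root have type $j$. Suppose that a child $v$ is such that $(\xi,g,h)=(\xi_v,G^{(v)},G_v)$ is resonant. Put $u=\xi hG$. From $1/G=1/g-\xi h$ we get
\[
u=\frac{\xi g}{1/h-\xi g},\qquad h(1+u)=\frac1{1/h-\xi g}.
\]
The first identity gives $|u|>\kappa/(32\eta)\ge1$. The second then gives $2|h||u|\ge1/(32\eta)$. Since $\alpha_v\ge\xi\eta|h|^2$,
\[
\alpha_v|G|\ge\eta|h||u|\ge\frac1{64}.
\]
On the other hand $|G|\sum_{v'}\alpha_{v'}\le1$ by \eqref{eq:im}. So the root has at most $64$ resonant children. Again by \eqref{eq:im},
\[
\xi\im G\ge\xi|G|^2\alpha_v\ge\eta|u|^2>\frac{\kappa^2}{1024\,\eta}\ge20\eta .
\]
Thus, for any $\xi'>0$, a resonant child of weight at most $\xi'$ forces $\xi'\im G>20\eta$. By \eqref{eq:mecke}, $\theta_j((0,\xi'])$ is the expected number of such children with type in $\mathcal J$. Hence
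\begin{equation}\label{eq:colside}
\Prob(\xi'\im G_j>20\eta)\ge\theta_j((0,\xi'])/64 .
\end{equation}

\vskip5pt
\noindent\textbf{Step 3:} (Conclusion) We use \eqref{eq:nu}, then \eqref{eq:colside} together with $\sum_{i\in\mathcal J}\Lambda_{ij}\ge\theta_j$:
\begin{align*}
\sum_{i\in\mathcal J}k_i&=\sum_j\sum_{i\in\mathcal J}\int\Prob(\xi'\im G_j>20\eta)\,\Lambda_{ij}(d\xi')\\
&\ge\frac1{64}\sum_j\int\theta_j((0,\xi'])\,\theta_j(d\xi')\ \ge\ \frac1{128}\sum_j|\theta_j|^2 .
\end{align*}
The Cauchy-Schwarz inequality and \eqref{eq:rowside} finish the proof.
\end{proof}

\subsubsection{Proofs of Theorems \ref{thm:upper} and \ref{thm:lower}}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
\textbf{Step 1:} (Tree laws) Let $\eta\le\eta_0$ and $x=|\mathcal J|/p$. In \eqref{eq:mass} we use $m_i<1/4$ for the inactive rows, $m_i\le1$ and Lemma \ref{lem:drift} for the drift rows, and Lemmas \ref{lem:jump} and \ref{lem:collide} for the jump rows. This gives
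\[
\mu_\Lambda(I_\eta)\le\frac1e-\Big(\frac1e-\frac14\Big)(1-x)-\frac{x^2}{12\cdot2^{15}K}\cdot\frac pn+K_1\eta^2+2^{14}K\eta^2\,\frac np .
\]
One of $x$ and $1-x$ is at least $1/2$. So there are absolute constants $c\in(0,1/e)$ and $C_1$ such that every tree law satisfies
\begin{equation}\label{eq:treebound}
\mu_\Lambda(I_\eta)\le\frac1e-c\min\Big(1,\frac pn\Big)+C_1\eta^2\Big(1+\frac np\Big).
\end{equation}
Dividing all weights by $t>0$ turns a Poisson tree into another one. Hence \eqref{eq:treebound} also holds for the interval $tI_\eta$.

\vskip5pt
\noindent\textbf{Step 2:} (Passage to the limit) Let $\mu\in\mathcal L_y$ with $y\le1$, and let $\delta<\eta\le\eta_0$. The open interval $tI_\eta$ contains $[t,(1+\delta)t]$. By Lemma \ref{lem:approx}, the portmanteau theorem and \eqref{eq:treebound},
\[
\mu\big([t,(1+\delta)t]\big)\le\mu(tI_\eta)\le\frac1e-cy+\frac{2C_1\eta^2}y .
\]
Letting $\eta\downarrow\delta$ proves \eqref{eq:upper} for $\delta<\eta_0$, with $C=\max(2C_1,\eta_0^{-2})$. For $\delta\ge\eta_0$ the right side of \eqref{eq:upper} is at least $1$.
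\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(a) The following argument works for any $y\in(0,\infty)$. Let $\lambda=1/(1+y)$ and $x_{ij}=\varepsilon_{ij}\sqrt{\xi_{ij}}$, where $\varepsilon_{ij}\sim\mathrm{Ber}(\lambda/n)$ and $\xi_{ij}\sim\rho$ are all independent. Assumption N holds. If $x_{ij}$ is the only non-zero entry of both its row and its column, then the $i$th coordinate vector is an eigenvector of $S$ with eigenvalue $\xi_{ij}$. Row $i$ contains such an entry with probability
\[
\lambda(1-\lambda/n)^{n+p-2}\longrightarrow\lambda e^{-\lambda(1+y)}=\frac1{e(1+y)} .
\]
This event does not depend on the $\xi_{ij}$. So every LSD is at least $\rho/(e(1+y))$.

\vskip5pt
\noindent (b) For $\delta=0$ use (a). Otherwise put $\gamma=\delta^2/(72y)\le1/72$ and $s=\delta/6\le1/6$. Let $X$ be block diagonal with two independent blocks.

The first block has $\lfloor\gamma p\rfloor$ rows and $n_1=\lfloor n/2\rfloor$ columns. Its entries are i.i.d. and uniform on $\pm(1-s)^{-1}n_1^{-1/2}$. Its aspect ratio tends to $2\gamma y=s^2$. By \cite{MP}, its LSD is supported on
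\[
\Big[1,\frac{(1+s)^2}{(1-s)^2}\Big]=\Big[1,1+\frac{4s}{(1-s)^2}\Big]\subset[1,1+\delta].
\]

The second block uses the remaining rows and columns, and its limiting aspect ratio is at most $2y$. We fill it as in (a), with $\rho$ the point mass at $1$. Assumption N holds for $X$, and every LSD $\mu$ satisfies
\[
\mu([1,1+\delta])\ge\gamma+\frac{1-\gamma}{e(1+2y)}\ge\frac1e-\frac{2y}e+\Big(1-\frac1e\Big)\gamma\ge\frac1e-y+\frac{\delta^2}{120\,y}.\qedhere
\]
\end{proof}

\section{Details for the $S_A$ matrices}

In the example of Theorem \ref{thm:toeplitz}, rows with a single non-zero entry never share a column. So they suffer no loss of the kind found in Lemma \ref{lem:collide}, while rows with two entries add further mass at $1$.

\begin{proof}[Proof of Theorem \ref{thm:toeplitz}]
Each of the $p+1$ diagonals $i-j=l$, $-p\le l\le0$, meets every row of $T$. Let $N$ be the number of them on which $x_l=1$. The first moment of $\E\mu_{S_T}$ is $\E N\le2$, which gives tightness. Also $N$ converges in law to a Poisson variable with mean $1$.

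If $N=1$, then $S_T$ is the identity. Suppose that $N=2$ and that the two diagonals are at distance $d$. Then
\[
(S_T)_{ii'}=2\cdot\one_{\{i=i'\}}+\one_{\{|i-i'|=d\}} .
\]
When $d\ge p/2$, the pairs $\{i,i+d\}$, $1\le i\le p-d$, are disjoint. Each gives a $2\times2$ block with eigenvalues $1$ and $3$. Given $N=2$, the ratio $d/p$ converges in law to the density $2(1-s)$ on $[0,1]$. Hence
\[
\liminf_{p\to\infty}\E\mu_{S_T}(\{1\})\ge\frac1e+\frac1{2e}\int_{1/2}^12(1-s)^2\,ds=\frac{25}{24e}.
\]
The set $\{1\}$ is closed, so every LSD inherits this bound. Finally $Q(y,0)<1/e$ for all $y\in(0,\infty)$, by Theorem \ref{thm:upper} and the relation $Q(y,0)=y^{-1}Q(1/y,0)$.
\end{proof}

\section{Appendix}\label{sec:appendix}

A \textit{shape} is a closed walk of length $2k$ that starts at a row and alternates between rows and columns, taken up to relabelling of the rows and of the columns. It is a \textit{tree shape} if the graph it traces is a tree. Tree shapes play the role of the special symmetric words in \cite{BS}. In a tree shape each edge $f$ is crossed $2l_f$ times, with $\sum_fl_f=k$. There are at most $(4k)^k$ tree shapes: choose which steps lead away from the starting vertex, and for each such step choose one of at most $k$ children.

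\begin{lemma}\label{lem:tree}
Suppose that all $\Lambda_{ij}$ are supported in $(0,D]$, and that all row and column sums of $\int\xi\,\Lambda_{ij}(d\xi)$ are at most $D$. Then
\begin{equation}\label{eq:moments}
\E_i\int s^{2k}\sigma(ds)=\sum_{\text{tree shapes}}\ \sum_{\text{labellings}}\ \prod_f\int\xi^{l_f}\Lambda_f(d\xi)\le(4Dk)^k .
\end{equation}
Here a labelling assigns types to the vertices of the shape, not necessarily injectively, with type $i$ at the start, and $\Lambda_f$ is the measure attached to the types of the two ends of $f$. The same holds for a root of column type. Moreover $H$ is a.s. essentially self-adjoint.
\end{lemma}

\begin{proof}
Let $\mathbf e_v$ be the coordinate vector of $v$, and let $o$ be the root. Expand $\|H^k\mathbf e_o\|^2$ as a sum over closed walks. The factorial moment measures of a Poisson process are the powers of its intensity. So $\E_i\|H^k\mathbf e_o\|^2$ equals the middle expression in \eqref{eq:moments}. Summing over labels from the leaves inwards bounds the contribution of each shape by $\prod_fD^{l_f}=D^k$. The argument for a column root is identical.

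By Markov's inequality and the Borel-Cantelli lemma, a.s. $\|H^k\mathbf e_o\|^2\le(8Dk)^k$ for all large $k$. The entries of $H$ are non-negative. So if $v$ has depth $d$, then $\|H^k\mathbf e_v\|\le C_v\|H^{k+d}\mathbf e_o\|$ for some finite $C_v$ and all $k$. Thus all finitely supported vectors are analytic for $H$. By Nelson's theorem \cite[Theorem X.39]{RS}, a symmetric operator with a dense set of analytic vectors is essentially self-adjoint. Then $\int s^{2k}\sigma(ds)=\|H^k\mathbf e_o\|^2$, and \eqref{eq:moments} follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:approx}]
\textbf{Step 1:} (Truncation) Let $R$ be the supremum in Assumption N(ii), and fix $M\ge1$. Put $s_{ij}=\E[x_{ij}^2\one_{\{|x_{ij}|\le M\}}]$. Then $\sum s_{ij}\le M^2Rn$, and $\epsilon_n:=\max s_{ij}\to0$ by (i). At most $2Rn/M$ rows and columns have a sum of $s_{ij}$ greater than $M^3$. Form $X'$ from $X$ by setting to zero these rows and columns, and all entries of modulus greater than $M$.

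By the rank inequality \cite[Theorem A.44]{BaiS}, the Kolmogorov distance between $\E\mu_S$ and $\E\mu_{X'X'^T}$ is at most
\begin{equation}\label{eq:rank}
\frac1p\,\E\,\mathrm{rank}(X-X')\le\frac{2Rn}{Mp}+\frac1p\sum_{i,j}\Prob(|x_{ij}|>M).
\end{equation}
By (ii), the upper limit of the right side as $n\to\infty$ tends to $0$ as $M\to\infty$. The first moment of $\E\mu_{X'X'^T}$ is at most $M^3$. It follows that $\E\mu_S$ is tight.

\vskip5pt
\noindent\textbf{Step 2:} (Centring) Let $Y=X'-\E X'$. By (i)--(iii),
\[
\frac1n\sum_{i,j}(\E X'_{ij})^2\le\frac2n\sum_{i,j}\big(\E[x_{ij}\one_{\{|x_{ij}|\le1\}}]\big)^2+\frac{2M^2}n\sum_{i,j}\Prob(|x_{ij}|>1)^2\longrightarrow0 .
\]
The sum of the squared differences between the ordered singular values of $X'$ and $Y$ is at most $\sum(\E X'_{ij})^2$ \cite[Theorem A.37]{BaiS}. Hence $\E\mu_{X'X'^T}$ and $\E\mu_{YY^T}$ have the same limit along any subsequence where either converges. The entries of $Y$ are independent, centred and bounded by $2M$. Their variances are at most $\epsilon_n$, and have row and column sums at most $M^3$.

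\vskip5pt
\noindent\textbf{Step 3:} (Moments) Let $\Lambda_{ij}$ be the law of $Y_{ij}^2$ restricted to $(0,\infty)$. Lemma \ref{lem:tree} applies with $D=4M^3$. Fix $k$ and expand $p^{-1}\E\Tr(YY^T)^k$ by shapes. Below, implied constants depend only on $k$ and $M$.

A shape that crosses some edge exactly once contributes zero. For $l\ge2$ we have $|\E Y_{ij}^l|\le(2M)^{l-2}\E Y_{ij}^2$. If the graph of a remaining shape has a cycle, we bound each edge outside a spanning tree by $O(\epsilon_n)$, and sum over the labels of the spanning tree from the leaves inwards. The contribution is $O(\epsilon_n)$.

A tree shape contributes its term in \eqref{eq:moments}, averaged over $i$, except that only injective labellings occur. The other labellings contribute $O(\epsilon_n)$. To see this, fix two vertices that receive the same label, and sum over labels in the reverse order of first visit. The label of the later of the two is then prescribed, so the edge to its parent gives a factor $O(\epsilon_n)$.

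Thus the $k$th moments of $\E\mu_{YY^T}$ and $\mu_\Lambda$ differ by $O(\epsilon_n)$.

\vskip5pt
\noindent\textbf{Step 4:} (Conclusion) Suppose that $\E\mu_S\to\mu$ along a subsequence. Pass to a further subsequence along which all moments of $\mu_\Lambda$ converge. By \eqref{eq:moments} the limiting moments satisfy Carleman's condition. So $\mu_\Lambda$ and $\E\mu_{YY^T}$ converge weakly to the same law $\mu^M$. By Step 2 and \eqref{eq:rank}, $\mu^M\to\mu$ as $M\to\infty$. A diagonal choice of $M$ and $n$ gives the required sequence of tree laws.
\end{proof}

\end{document}
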